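\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bbm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathbbm 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\M}{\mathcal M}
\newcommand{\FF}{\mathbb F}
\newcommand{\ps}{p_{\text{succ}}}
\allowdisplaybreaks

\begin{document}

\title{Redundancy Makes the Hypothesis-Testing Bound for Quantum Parameter Estimation Achievable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walter and Renes bounded the volume of quantum confidence regions from below by means of a binary hypothesis test, and asked how far their bound can be attained. For a single probe it can be off by an unbounded factor. We show that redundancy closes this gap. Let a finite-dimensional probe consist of $m$ parts, which may be arbitrarily entangled, and suppose that the bound for each part permits volume $W$ at Bayesian success probability $\alpha$. Then a measurement of the whole probe yields regions of volume at most $W$ (rounded up for a finite parameter set) with success probability at least $\alpha-15\sqrt{\log(1+W/v)/m}$. Here $\log v$ is the min-entropy of the parameter given the whole probe. No Hilbert-space dimension enters, and in general the logarithmic number of parts is necessary.

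The proof rests on a dimension-free inequality of de Finetti type. For every ensemble of multipartite states, a single measurement followed by state preparation reproduces the individual parts with mean squared Bures errors that sum to at most $25$ times the Holevo information. This is optimal up to the constant. As applications, the bound for any $N$-particle probe covariant under a fixed compact connected Lie group and single-particle representation is attained by $O(\log N)$ repetitions, for the uniform prior and any fixed loss of success probability. Moreover, each output of a symmetric $m$-output channel with $d$-dimensional input can be simulated by measuring and preparing, with infidelity $O(\log d/m)$ on all inputs without a reference system.
\end{abstract}

\begin{IEEEkeywords}
Quantum parameter estimation, confidence regions, achievability, hypothesis testing, Holevo information, de Finetti theorems, recovery maps, covariant estimation.
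\end{IEEEkeywords}

\section{Introduction and Summary of Results}

An experiment that measures a phase, a frequency or a direction with a quantum probe should end with an error bar. Formally, it should implement a \emph{region estimator}: a measurement of the probe $B$ whose outcome is a subset of the parameter space $X$. The estimator is judged by the probability $\ps$ that this subset contains the true parameter, averaged over a prior, and by the largest volume $V_{\max}$ that it can report. Walter and Renes \cite[Theorem~2]{WR} proved that $\ps\geq\alpha$ forces
\begin{equation}
\label{intro:converse}
 V_{\max}\geq W_\alpha(B):=\sup_{\sigma}\beta_\alpha(\rho_{XB},\id_X\otimes\sigma).
\end{equation}
Here $\rho_{XB}$ describes the ensemble of probe states, $\sigma$ ranges over states of $B$, and $\beta_\alpha$ is the least type-II error of a test that accepts the first argument with probability at least $\alpha$. They derived Heisenberg and shot-noise limits from this inequality. They left open to what extent it can be attained, and proposed to look for an answer that is not tied to particular models.

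Local asymptotic normality \cite{KG}, the route suggested in \cite{WR}, concerns many independent copies of a smooth model. For general finite samples, optimal estimators have been expressed through convex programs \cite{Meyer,JLRS}, but these do not say how the optimum compares with \eqref{intro:converse}.

The difficulty is that \eqref{intro:converse} only requires one good test for each parameter value, whereas an estimator has to carry out all of these tests at once. Information locking \cite{DHLST} shows that the difference can be unbounded. For the $2d$ vectors of two mutually unbiased bases, with uniform prior and counting measure, $W_1\leq2$. Yet any $s$ of these vectors have a Gram matrix of norm at most $1+s/\sqrt d$, so a list of $s$ candidates is correct with probability at most $(1+s/\sqrt d)/2$.

\medskip

In this work we show that the obstruction disappears when the information in the probe is redundant, and we determine the order of the redundancy that is needed. Let $B=B_1\cdots B_m$ be finite-dimensional, and let $X$ have finite volume and no atoms. The parts $B_i$ may be different from one another, subject to common noise, or entangled. If $W_\alpha(B_i)\leq W$ for every $i$, then there is a region estimator on $B$ with (Theorem~\ref{thm:main} in Section~\ref{sec:regions})
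\begin{equation}
\label{intro:main}
 V_{\max}\leq W,\qquad
 \ps\geq\alpha-15\sqrt{\frac{\log(1+W/v)}{m}} .
\end{equation}
Thus the whole probe attains the bound of its parts with no loss of volume. The number $v=e^{H_{\min}(X|B)}$ satisfies $W_p(B)\geq pv$ for all $p$, so the ratio $W/v$ limits how much more precise than $W$ the whole probe can be. The theorem needs $O(\log(1+W/v))$ parts. This order cannot be improved, even for independent copies and even if a constant factor in volume is conceded (Proposition~\ref{prp:optimal}).

For a finite parameter set with counting measure, \eqref{intro:main} holds with $\lceil W\rceil$ as the volume, and $v\geq1$. Suppose, for instance, that a message is locked with a $k$-bit key, and that each of $m$ parties could read it from their own share if they had the key. Taking the pair of message and key as the parameter gives $W=2^k$. Trying a different key on each share would take $2^k$ shares. By \eqref{intro:main}, $O(k)$ shares already yield a list of $2^k$ candidates that is correct with probability $0.99$, however long the message is and however the shares are entangled.

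We deduce \eqref{intro:main} from an inequality that makes no reference to estimation (Theorem~\ref{thm:simulation} in Section~\ref{sec:simulation}). For every ensemble of states $\rho^x$ on $B_1\cdots B_m$ there are measure-and-prepare channels $\M_i\colon B\to B_i$, all based on \emph{the same} measurement, such that
\begin{equation}
\label{intro:simulation}
 \sum_{i=1}^m\mathbb E_x\,\Delta\bigl(\rho^x_i,\M_i(\rho^x)\bigr)^2\leq25\,I(X:B_1\cdots B_m).
\end{equation}
Here $\rho^x_i$ is the state of $B_i$, $\Delta$ is the Bures distance, and $I(X:B)$ is the Holevo information. The right-hand side contains neither $m$ nor a dimension. In particular, all but $25\,I(X:B)/\varepsilon^2$ of the parts can be reproduced from one classical record with root-mean-square error at most $\varepsilon$. The constant $25$ cannot be replaced by any number below $1/4$.

The idea behind \eqref{intro:simulation} is as follows. By the chain rule, there is a block $S$ of at most a fifth of the parts to which a typical further part adds little information about $x$. The recovery theorem \cite{FR,JRSWW} then gives a measurement of $S$ that produces a guess for $x$ with nearly the right correlations with that further part. We read the same formula in the other direction. After a transposition, it defines a channel that acts on $S$ alone and produces approximate copies of \emph{all} the remaining parts at once, each with only its own error. Five disjoint blocks therefore quadruple the number of parts. This does not increase the Holevo information, so the next quadrupling has half the error bound per part. The errors are summable, and in the limit the parts are so numerous that tomography applies.

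That information shared among many parties becomes classical is a familiar principle. It was proved for cloning machines by Bae and Ac\'in \cite{BA}. Chiribella and D'Ariano \cite{CD} gave an error bound that is polynomial in the dimension of a part, and a dependence of this kind is unavoidable in the de Finetti theorem itself \cite{CKMR}. Work on quantum Darwinism \cite{BPH,QR} removes the symmetry assumption, with errors polynomial in the dimension of the input. For an $m$-extendible state on $AB_1$, the distance from the separable states in one-way LOCC norm is $O(\sqrt{\log\dim A/m})$ \cite{BCY,BH}. These results do not give \eqref{intro:simulation}. In our problem the input, or the system $A$ that purifies it, is as large as the whole probe, so its log-dimension can grow linearly in $m$. Taking $A=X$ gives nothing either, because a classical--quantum state is already separable. What matters in \eqref{intro:simulation} is that the classical record is obtained from the probe, without access to $x$.

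The closest earlier work is the dimension-free shadow tomography of Jeronimo, Huang and Liu \cite{JHL}. They use the universal recovery map as a measurement of the label of an ensemble of \emph{independent, identical} copies. For such ensembles our first step is already a measure-and-prepare channel based on their measurement, and we claim no new idea for \eqref{intro:simulation} in that case. The transposed copying channel and its iteration are what allow us to treat arbitrary entangled states. A separate dilution argument leads from the total information $I(X:B)$ to $\log(1+W/v)$, which can be far smaller. Our use of the chain rule follows \cite{BH,QR}, and recovery maps were used to construct extensions of a state by Li and Winter \cite{LW}.

In Section~\ref{sec:covariant} we return to the covariant models of \cite{WR}, with uniform prior. For every probe state on $N$ particles, pure or mixed, $O(\log N)$ repetitions attain the volume given by \eqref{intro:converse}, up to any fixed loss of success probability. A bounded number of repetitions suffices when this volume has the Heisenberg order $N^{-\dim G}$ (Corollary~\ref{cor:covariant}). We also give a condition under which \eqref{intro:converse} is tight up to a constant for one and the same large probe (Corollary~\ref{cor:power}). Section~\ref{sec:examples} contains the examples that establish optimality, and applications of \eqref{intro:simulation} to cloning and to the joint measurement of macroscopic observables.

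\paragraph*{Notation and Conventions}
All Hilbert spaces are finite-dimensional and logarithms are natural. Transposes refer to fixed bases, chosen as product bases on composite systems. Powers of a positive semidefinite operator are taken on its support. An \emph{ensemble} consists of a probability distribution on $X$, with expectation $\mathbb E_x$, and a measurable family of states $\rho^x$. Its average state is $\bar\rho=\mathbb E_x\rho^x$ and its Holevo information is $\chi=I(X:B)=\mathbb E_xD(\rho^x\Vert\bar\rho)$. Subscripts denote marginals.

We write $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$ and $\Delta=\sqrt{2-2F}$. The Bures distance $\Delta$ is a metric. It contracts under channels, is unchanged when both arguments are transposed, and has a jointly convex square. For $0\leq E\leq\id$,
\begin{equation}
\label{eq:bures}
\begin{aligned}
 \abs{\tr E\rho-\tr E\sigma}&\leq\Delta(\rho,\sigma),\\
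 \abs{\sqrt{\tr E\rho}-\sqrt{\tr E\sigma}}&\leq\Delta(\rho,\sigma).
\end{aligned}
\end{equation}

\section{Classical Simulation of the Parts of a Probe}
\label{sec:simulation}

A \emph{classical simulation} of the parts of $B=B_1\cdots B_m$ is a tuple of channels
\begin{equation}
\label{eq:simulation def}
 \M_i(\xi)=\sum_y\tr(M_y\xi)\,\sigma_{y,i}\qquad(i=1,\dots,m),
\end{equation}
where $(M_y)$ is one POVM on $B$ with finitely many outcomes and $\sigma_{y,i}$ is a state of $B_i$. These tuples are exactly the marginals of measure-and-prepare channels from $B$ to $B$. Such channels are the ones with a separable Choi operator \cite{HSR}, so the classical simulations form a compact convex set.

We use the strengthening of strong subadditivity due to Fawzi and Renner \cite{FR}, in the explicit form of Junge, Renner, Sutter, Wilde and Winter \cite{JRSWW}. It states that every tripartite state $\rho_{XSC}$ satisfies
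\begin{equation}
\label{eq:recovery}
 I(X:C|S)\geq-2\log F\bigl(\rho_{XSC},\mathcal R(\rho_{SC})\bigr).
\end{equation}
The map $\mathcal R$ goes from $S$ to $XS$ and is given by
\begin{align*}
 \mathcal R(\xi)&=\int_{\mathbb R}du\,\nu(u)\,K_u(\id_X\otimes\xi)K_u^\dagger,\\
 K_u&=\rho_{XS}^{(1+\imath u)/2}\rho_S^{-(1+\imath u)/2},
\end{align*}
with the probability density $\nu(u)=\frac\pi2(1+\cosh\pi u)^{-1}$.

This map recovers $X$. When $X$ is classical, it can be turned into a channel that produces the system $C$ instead.

\begin{lem}[Transposed copying]
\label{lem:copy}
Consider an ensemble with finitely many labels on $SC$, where $C=C_1\cdots C_k$. There is a channel $\Theta\colon S\to C$ such that $\Theta(\bar\rho_S)=\bar\rho_C^T$ and, simultaneously for all $j$,
\begin{equation}
\label{eq:copy}
 \mathbb E_x\,\Delta\bigl(\Theta(\rho^x_S)_{C_j},(\rho^x_{C_j})^T\bigr)^2\leq I(X:C_j|S).
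\end{equation}
The system $S$ is allowed to be trivial.
\end{lem}
\begin{IEEEproof}
We may assume that all probabilities $p^x$ are positive. Then each $\rho^x_S$ is supported in the support of $\bar\rho_S$, whose projector we call $\Pi$. Define
\begin{align*}
 \Gamma(\xi)&=\int du\,\nu(u)\,\bar\rho_S^{-(1-\imath u)/2}\,\xi\,\bar\rho_S^{-(1+\imath u)/2},\\
 \Theta_0(\xi)&=\bigl(\tr_S[(\Gamma(\xi)\otimes\id_C)\,\bar\rho_{SC}]\bigr)^T .
\end{align*}
Write $\bar\rho_{SC}=\sum_l\lvert\psi_l\rangle\langle\psi_l\rvert$ with $\lvert\psi_l\rangle=\sum_{s,c}(A_l)_{sc}\lvert s\rangle\lvert c\rangle$. Comparing matrix elements gives
\[
 \Theta_0(\xi)=\sum_lA_l^\dagger\,\Gamma(\xi)\,A_l ,
\]
so $\Theta_0$ is completely positive. Moreover, $\tr\Theta_0(\xi)=\tr\Gamma(\xi)\bar\rho_S=\tr\Pi\xi$. Hence
\[
 \Theta(\xi)=\Theta_0(\xi)+\tr[(\id-\Pi)\xi]\,\bar\rho_C^T
\]
is a channel, and it agrees with $\Theta_0$ on the ensemble. Since $\Gamma(\bar\rho_S)=\Pi$, it maps $\bar\rho_S$ to $\bar\rho_C^T$.

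Now fix $j$ and apply \eqref{eq:recovery} to the state $\sum_xp^x\lvert x\rangle\langle x\rvert\otimes\rho^x_{SC_j}$. The operator $K_u$ is block diagonal in $x$, with blocks
\[
 K_{u,x}=(p^x\rho^x_S)^{(1+\imath u)/2}\bar\rho_S^{-(1+\imath u)/2}.
\]
They satisfy $\int du\,\nu(u)K_{u,x}^\dagger K_{u,x}=p^x\Gamma(\rho^x_S)$. Tracing $S$ out of the recovered state therefore leaves $\sum_xp^x\lvert x\rangle\langle x\rvert\otimes\hat\rho^x$, where
\[
 \hat\rho^x=\tr_S[(\Gamma(\rho^x_S)\otimes\id)\,\bar\rho_{SC_j}]
 =\bigl(\Theta(\rho^x_S)_{C_j}\bigr)^T.
\]
The fidelity does not decrease under this partial trace. Thus $f:=\mathbb E_xF(\rho^x_{C_j},\hat\rho^x)$ obeys $-2\log f\leq I(X:C_j|S)$. The left-hand side of \eqref{eq:copy} equals $2-2f$, which is at most $-2\log f$.
\end{IEEEproof}

Up to the average over $u$, the map $\Theta_0$ is the channel associated with the conditional state of $C$ given $S$ \cite{LS}. The essential point is that the bound on each output does not depend on the number of outputs. We make no claim about their joint state, and we shall not need one.

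\begin{lem}[Quadrupling]
\label{lem:quadruple}
Consider an ensemble with finitely many labels on $C_1\cdots C_n$, $n\geq1$, with Holevo information at most $\chi$. There is a channel $\Phi$ from $C_1\cdots C_n$ to $4n$ systems $C_{j,a}\cong C_j$, $a=1,\dots,4$, such that $\Phi(\bar\rho)_{j,a}=\bar\rho_j^T$ and
\[
 \sum_{j,a}\mathbb E_x\,\Delta\bigl(\Phi(\rho^x)_{j,a},(\rho^x_j)^T\bigr)^2\leq25\chi .
\]
\end{lem}
\begin{IEEEproof}
For $S\subseteq\{1,\dots,n\}$ let $C_S$ denote the corresponding subsystem, and let $h(t)$ be the average of $I(X:C_S)$ over all $S$ of size $t$. Then $h(0)=0$ and $h(t)\leq\chi$. So there is an integer $t$ with $0\leq t\leq\lfloor n/5\rfloor$ and
\[
 h(t+1)-h(t)\leq\frac{\chi}{\lfloor n/5\rfloor+1}\leq\frac{5\chi}n .
\]
For a uniformly random set $S$ of size $t$, the chain rule gives
\[
 \mathbb E_S\sum_{j\notin S}I(X:C_j|C_S)=(n-t)\bigl(h(t+1)-h(t)\bigr)\leq5\chi .
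\]
The first five blocks of length $t$ in a random ordering of $\{1,\dots,n\}$ are disjoint, and each of them is uniformly distributed. Hence there exist disjoint sets $S_1,\dots,S_5$ with
\[
 \sum_{b=1}^5\sum_{j\notin S_b}I(X:C_j|C_{S_b})\leq25\chi .
\]

For each $b$, Lemma~\ref{lem:copy} provides a channel $\Theta_b$ from $C_{S_b}$ to new systems isomorphic to the $C_j$ with $j\notin S_b$. Since the five inputs are disjoint, we can apply $\Theta_1\otimes\dots\otimes\Theta_5$ and discard the unused systems. The output of the $b$-th factor is in the state $\Theta_b(\rho^x_{C_{S_b}})$, whatever the correlations between the blocks. Each index $j$ lies in at most one block, so there are at least four outputs isomorphic to $C_j$. Keep four of them and sum \eqref{eq:copy}.
\end{IEEEproof}

\begin{thm}[Classical simulation]
\label{thm:simulation}
For every ensemble on $B_1\cdots B_m$ with Holevo information $\chi$, there is a classical simulation such that $\M_i(\bar\rho)=\bar\rho_i$ for all $i$ and
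\begin{equation}
\label{eq:simulation}
 \sum_{i=1}^m\mathbb E_x\,\Delta\bigl(\rho^x_i,\M_i(\rho^x)\bigr)^2\leq25\chi .
\end{equation}
\end{thm}
\begin{IEEEproof}
Suppose first that there are finitely many labels. Apply Lemma~\ref{lem:quadruple} to the ensemble, then to its output ensemble, and so on. By data processing, each of these ensembles has Holevo information at most $\chi$. After $k$ rounds, the part $B_i$ has $4^k$ descendants, indexed by words $w\in\{1,\dots,4\}^k$. Let $\tau^x_{i,w}$ be the state of such a descendant, transposed if $k$ is odd. Then $\mathbb E_x\tau^x_{i,w}=\bar\rho_i$. Define $e_k\geq0$ by
\[
 e_k^2=4^{-k}\sum_{i}\sum_{\abs w=k}\mathbb E_x\,\Delta(\rho^x_i,\tau^x_{i,w})^2 .
\]
If the word $wa$ extends $w$ by one letter, then
\[
 \Delta(\rho^x_i,\tau^x_{i,wa})\leq\Delta(\rho^x_i,\tau^x_{i,w})+\Delta(\tau^x_{i,w},\tau^x_{i,wa}).
\]
Minkowski's inequality and Lemma~\ref{lem:quadruple} now give
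\[
 e_{k+1}\leq e_k+\sqrt{4^{-(k+1)}\cdot25\chi}.
\]
Since $e_0=0$, we obtain $e_k\leq5\sqrt\chi$ for all $k$. By convexity, the averages $\tau^x_i=4^{-k}\sum_w\tau^x_{i,w}$ satisfy
\[
 \sum_i\mathbb E_x\,\Delta(\rho^x_i,\tau^x_i)^2\leq25\chi,\qquad\mathbb E_x\tau^x_i=\bar\rho_i .
\]

Take $k$ even, so that no transposition is involved. For each $i$, apply the tomographic measure-and-prepare channel of Lemma~\ref{lem:tomography} in the Appendix to the $4^k$ descendants of $B_i$. These measurements act on disjoint systems. Together with the $k$ rounds that precede them, they form a single POVM on $B$. We obtain a classical simulation $(\M_i^{(k)})$ with
\[
 \norm{\M_i^{(k)}(\rho^x)-\tau^x_i}_2\leq c_i2^{-k},
\]
where $c_i$ depends only on $\dim B_i$. By compactness, these simulations have a limit point as $k\to\infty$. By continuity, it has both required properties.

For a general ensemble, partition $X$ into finitely many measurable sets on each of which $\rho^x$ varies by at most $\varepsilon$ in trace norm, and replace the states in each set by their conditional average. This preserves $\bar\rho$ and does not increase $\chi$. Apply the result just proved and let $\varepsilon\to0$, using compactness once more and the uniform continuity of $\Delta$.
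\end{IEEEproof}

The dimensions of the parts affect only the speed at which the limit is approached. This is why they are absent from \eqref{eq:simulation}.

\medskip\subsubsection*{Independent Copies}
Suppose that $\rho^x=(\omega^x)^{\otimes m}$ and that $S$ consists of $t$ copies. Then each output of Lemma~\ref{lem:copy}, transposed back, equals
\[
 \sum_{x'}\tr\bigl[\,p^{x'}\Gamma\bigl((\omega^{x'})^{\otimes t}\bigr)\,\rho^x_S\bigr]\,\omega^{x'} .
\]
This amounts to performing the recovery measurement of \cite{JHL} and preparing the state that it reports. For entangled parts, $\Theta$ need not be a measure-and-prepare channel, and the iteration is what makes it possible to end with one.

\section{Region Estimators and Achievability of the Hypothesis-Testing Bound}
\label{sec:regions}

Let $(X,\mu)$ be a standard measure space with $\abs X:=\mu(X)<\infty$, and let $p^x$ be the density of the prior. A region estimator with finitely many outcomes consists of a POVM $(M_y)$ on $B$ and measurable sets $\mathcal E_y\subseteq X$. Its figures of merit are
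\begin{align*}
 \ps&=\sum_y\int_{\mathcal E_y}d\mu(x)\,p^x\tr M_y\rho^x,\\
 V_{\max}&=\max_y\mu(\mathcal E_y).
\end{align*}
By the minimax theorem \cite{Fan} and the weak-$\star$ compactness of the set of tests, the bound \eqref{intro:converse} can be written as
\begin{equation}
\label{eq:tests}
\begin{aligned}
 W_\alpha(B)=\min\Bigl\{&\Bigl\lVert\int d\mu(x)\,E^x\Bigr\rVert_\infty:\ 0\leq E^x\leq\id,\\
 &\int d\mu(x)\,p^x\tr E^x\rho^x\geq\alpha\Bigr\}.
\end{aligned}
\end{equation}
The number $W_\alpha(B_i)$ is defined in the same way from the marginals $\rho^x_i$.

Let $v=e^{H_{\min}(X|B)}$ be the largest number for which some state $\sigma$ of the whole probe satisfies
\begin{equation}
\label{eq:v}
 v\,p^x\rho^x\leq\sigma\quad\text{for almost all }x .
\end{equation}
Inserting \eqref{eq:v} into \eqref{eq:tests} shows that $W_p(B)\geq pv$. For counting measure, the choice $\sigma=\bar\rho$ shows that $v\geq1$. If $v=0$, we read $W/v$ as $\infty$.

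A direct application of Theorem~\ref{thm:simulation} would need $m$ to be of the order of $I(X:B)$, which grows without bound as the regions shrink. However, the information that is needed to narrow down $x$ to a set of volume $W$ is already present in each part. We discount it by diluting the ensemble with labels that are independent of the probe, at the rate of one label per volume $W$. (Mixtures of this kind also appear in the skew divergence \cite{Aud}.) Put
\begin{equation}
\label{eq:dilution}
 \tilde p^x=p^x+\frac1W,\qquad
 \tilde\rho^x=\frac{p^x\rho^x+\bar\rho/W}{\tilde p^x}.
\end{equation}
The density $\tilde p$ has total mass $Z=1+\abs X/W$. The ensemble $\{\tilde p^x/Z,\tilde\rho^x\}$ again has average state $\bar\rho$.

\begin{lem}[Dilution]
\label{lem:dilution}
For every $W>0$,
\[
 \int d\mu(x)\,\tilde p^xD(\tilde\rho^x\Vert\bar\rho)\leq\kappa:=\min\bigl\{\chi,\log(1+W/v)\bigr\}.
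\]
\end{lem}
\begin{IEEEproof}
Convexity of the relative entropy gives $\tilde p^xD(\tilde\rho^x\Vert\bar\rho)\leq p^xD(\rho^x\Vert\bar\rho)$, and hence the bound $\chi$.

For the other bound, assume $v>0$ and put $L=W/v$. We work on the support of $\bar\rho$, which contains that of $p^x\rho^x$ for almost all $x$. Compressing $\sigma$ to this subspace preserves \eqref{eq:v} and leaves $\tr\sigma\leq1$. Positivity of the relative entropy implies that
\begin{equation}
\label{eq:klein}
 \tr\bar\rho\,(\log\Omega-\log\bar\rho)\leq\log\tr\Omega\qquad(\Omega>0).
\end{equation}
Let $\Omega^x=Wp^x\rho^x+\bar\rho$, so that $\tr\Omega^x=W\tilde p^x\geq1$. Then
\begin{align*}
 \tilde p^xD(\tilde\rho^x\Vert\bar\rho)
 ={}&p^x\tr\rho^x(\log\Omega^x-\log\bar\rho)\\
 &+\tfrac1W\tr\bar\rho\,(\log\Omega^x-\log\bar\rho)\\
 &-\tilde p^x\log(W\tilde p^x).
\end{align*}
By \eqref{eq:klein} and $1/W\leq\tilde p^x$, the sum of the last two terms is at most zero. In the first term we use $\Omega^x\leq L\sigma+\bar\rho$ and the operator monotonicity of the logarithm. Integration over $x$ then gives the upper bound
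\[
 \tr\bar\rho\,\bigl(\log(L\sigma+\bar\rho)-\log\bar\rho\bigr)\leq\log(1+L),
\]
where we have used \eqref{eq:klein} again.
\end{IEEEproof}

\begin{thm}[Achievability]
\label{thm:main}
Consider any ensemble on $B=B_1\cdots B_m$. Let $\alpha\in(0,1]$ and $W>0$ be such that $W_\alpha(B_i)\leq W$ for all $i$. If $\mu$ has no atoms, there is a region estimator on $B$ with
\begin{equation}
\label{eq:main}
 V_{\max}\leq W,\qquad\ps\geq\alpha-15\sqrt{\kappa/m},
\end{equation}
where $\kappa=\min\{I(X:B),\log(1+W/v)\}$. If $\mu$ is the counting measure on a finite set, the same holds with $V_{\max}\leq\lceil W\rceil$.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:dilution}, the diluted ensemble has Holevo information at most $\kappa/Z$. Apply Theorem~\ref{thm:simulation} to it, multiply by $Z$, and pick the index $i$ with the smallest term. We obtain a channel $\M_i$ of the form \eqref{eq:simulation def} such that $\M_i(\bar\rho)=\bar\rho_i$ and
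\begin{equation}
\label{eq:good part}
 \int d\mu(x)\,\tilde p^x\,\Delta\bigl(\tilde\rho^x_i,\M_i(\tilde\rho^x)\bigr)^2\leq\frac{25\kappa}m .
\end{equation}
Let $(E^x)$ be optimal tests in \eqref{eq:tests} for the part $B_i$, and put
\begin{align*}
 a&=\int d\mu(x)\,\tilde p^x\tr E^x\tilde\rho^x_i,\\
 a'&=\int d\mu(x)\,\tilde p^x\tr E^x\M_i(\tilde\rho^x).
\end{align*}
The triangle inequality in $L^2(\tilde p\,d\mu)$, together with \eqref{eq:bures} and \eqref{eq:good part}, gives $\abs{\sqrt a-\sqrt{a'}}\leq5\sqrt{\kappa/m}$.

Since $\M_i(\bar\rho)=\bar\rho_i$, the added labels contribute the same amount
\[
 b=\frac1W\int d\mu(x)\tr E^x\bar\rho_i\leq1
\]
to $a$ and to $a'$. Therefore $\alpha+b\leq a\leq2$, and $a'=\alpha'+b$ with
\[
 \alpha'=\int d\mu(x)\,p^x\tr E^x\M_i(\rho^x).
\]
It follows that
\[
 \alpha-\alpha'\leq a-a'\leq2\sqrt a\,\abs{\sqrt a-\sqrt{a'}}\leq10\sqrt{2\kappa/m},
\]
and $10\sqrt2<15$.

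It remains to construct the regions. Write
\[
 f_y(x)=\tr E^x\sigma_{y,i},\qquad w_y(x)=p^x\tr M_y\rho^x .
\]
Then $0\leq f_y\leq1$, $\int f_y\,d\mu\leq W$, and $\alpha'=\sum_y\int f_yw_y\,d\mu$. If $\mu$ has no atoms, choose a set $\mathcal E_y$ of measure $\int f_y\,d\mu$ on which $w_y$ is largest. That is, for some $s\in[0,\infty]$,
\[
 \{w_y>s\}\subseteq\mathcal E_y\subseteq\{w_y\geq s\}.
\]
By the Neyman--Pearson lemma, $\int_{\mathcal E_y}w_y\,d\mu\geq\int f_yw_y\,d\mu$. For counting measure, the same inequality holds for the $\lceil\sum_xf_y(x)\rceil$ points with the largest values of $w_y$. Summing over $y$ gives $\ps\geq\alpha'$.
\end{IEEEproof}

\medskip\subsubsection*{Average Volume}
Walter and Renes also bound the volume averaged over the prior and the outcomes, by fixing $\sigma=\bar\rho$ in \eqref{intro:converse}. This version is achievable in the same sense. Suppose that $\mu$ has no atoms, and assume only that $\beta_\alpha(\rho_{XB_i},\id_X\otimes\bar\rho_i)\leq W$ for all $i$. The optimal tests still satisfy $b\leq1$, so the proof gives the same success probability. The average volume of the estimator is
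\[
 \sum_y\tr(M_y\bar\rho)\int f_y\,d\mu=\int d\mu(x)\tr E^x\M_i(\bar\rho)\leq W.
\]

\medskip\subsubsection*{Worst-Case Success Probability}
Let $X$ be finite, with counting measure. Suppose that each part has tests with $\sum_xE^x\leq W\id$ and $\tr E^x\rho^x_i\geq\alpha$ for \emph{every} $x$. Then Theorem~\ref{thm:main} applies to every prior, with $\kappa\leq\log(1+W)$. The POVMs whose outcomes are lists of length at most $\lceil W\rceil$ form a compact convex set. By the minimax theorem, one of them succeeds with probability at least $\alpha-15\sqrt{\log(1+W)/m}$ for every $x$.

\medskip\subsubsection*{Smoothing}
One may use the value of $v$ of any other ensemble whose classical--quantum state is within trace distance $\varepsilon$ of $\rho_{XB}$. Apply the theorem to that ensemble at level $\alpha-\varepsilon$, and use the resulting estimator on the original one. The success probability in \eqref{eq:main} decreases by at most $2\varepsilon$.

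\section{Covariant Estimation and Asymptotics}
\label{sec:covariant}

Let a compact connected Lie group $G$ act transitively on a manifold $X$ of positive dimension, with invariant measure $\mu$ and uniform prior. Fix a unitary representation $\mathcal H$ of $G$, and consider a covariant family $\rho^{gx}=U_g\rho^xU_g^\dagger$ on $\mathcal H^{\otimes N}$. The hypothesis-testing bound is then a one-shot measure of the asymmetry of the probe state:
\begin{equation}
\label{eq:asymmetry}
 W_\alpha=\abs X\sup_{\tilde\sigma}\beta_\alpha(\rho^{x_0},\tilde\sigma),
\end{equation}
where $\tilde\sigma$ ranges over invariant states. The inequality $\geq$ is established in the proofs of \cite[Proposition~7 and Corollary~8]{WR}. The latter also identifies the supremum with the least norm of the $G$-average of a feasible test $E$. For the reverse inequality, average such a test over the stabilizer of $x_0$ and use its translates in \eqref{eq:tests}.

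\begin{cor}
\label{cor:covariant}
Let $0<\eta<\alpha\leq1$. For every covariant family on $\mathcal H^{\otimes N}$, there is an estimator on
\[
 m=O\bigl(\eta^{-2}\log(2N/\eta)\bigr)
\]
independent copies of the probe with $V_{\max}\leq W_\alpha$ and $\ps\geq\alpha-\eta$. The implied constant depends only on $G$ and $\mathcal H$. If $W_\alpha/\abs X\leq aN^{-\dim G}$, then $m$ can be chosen to depend only on $G$, $\mathcal H$, $a$ and $\eta$.
\end{cor}
\begin{IEEEproof}
Let $U$ now denote the representation on $\mathcal H^{\otimes mN}$. Let $\lambda$ run over the inequivalent irreducible representations that occur in it, with dimensions $d_\lambda$ and characters $\phi_\lambda$. The function $f=\sum_\lambda d_\lambda\overline{\phi_\lambda}$ satisfies
\[
 \int dg\,f(g)U_g=\id,\qquad\int dg\,\abs{f(g)}^2=\sum_\lambda d_\lambda^2=:R,
\]
for the normalized Haar measure. By the Cauchy--Schwarz inequality,
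\[
 \abs{\langle\varphi|\psi\rangle}^2\leq R\int dg\,\abs{\langle\varphi|U_g|\psi\rangle}^2
\]
for all vectors $\varphi$ and $\psi$. Thus every state is bounded by $R$ times its $G$-average, and $v\geq\abs X/R$ for the $m$ copies. By \cite[Lemma~13]{WR}, $R\leq c\,(mN)^{\dim G}$, where $c$ depends only on $G$ and $\mathcal H$. Theorem~\ref{thm:main} therefore gives the desired estimator as soon as
\[
 225\log\Bigl(1+c\,(mN)^{\dim G}\frac{W_\alpha}{\abs X}\Bigr)\leq\eta^2m .
\]
The first claim follows from $W_\alpha\leq\abs X$. In the second case, the argument of the logarithm is at most $1+ca\,m^{\dim G}$.
\end{IEEEproof}

Thus the asymmetry \eqref{eq:asymmetry} can always be converted into global precision, at the cost of a logarithmic factor in the number of particles. For $X=G$, every sequence of probe states whose bound at a fixed level $\alpha$ has the Heisenberg order $N^{-\dim G}$ actually attains that order, at any level below $\alpha$, with a bounded number of repetitions. Applying a random group element before the measurement, and undoing it on the reported region, makes the success probability the same for every $x$.

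\medskip\subsubsection*{Tightness for Large Probes}
Theorem~\ref{thm:main} compares the bound for a part with an estimator for the whole. If the bound follows a power law, this implies tightness up to a constant for one and the same probe. Neither covariance nor smoothness nor independence is needed.

\begin{cor}
\label{cor:power}
Let $\mu$ have no atoms, and let $a,b,\gamma>0$ and $0<p<\alpha\leq1$. There are $C$ and $N_0$, depending only on $a$, $b$, $\gamma$ and $\alpha-p$, with the following property. Consider an ensemble on $N\geq N_0$ particles such that $v\geq bN^{-\gamma}$, and such that $W_\alpha\leq ak^{-\gamma}$ for every subsystem of $k\geq1$ particles. Then the infimum $V^*_p$ of $V_{\max}$ over all estimators with $\ps\geq p$ satisfies
\[
 pb\,N^{-\gamma}\leq W_p(B)\leq V^*_p\leq CN^{-\gamma}.
\]
\end{cor}
\begin{IEEEproof}
The first two inequalities follow from \eqref{eq:v} and \eqref{intro:converse}. For the third, choose $m$ so large that
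\[
 225\log\bigl(1+(2m)^\gamma a/b\bigr)\leq(\alpha-p)^2m,
\]
and put $N_0=m$. Divide the particles into $m$ parts, each of size at least $\lfloor N/m\rfloor\geq N/(2m)$. Now apply Theorem~\ref{thm:main} with $W=a(2m)^\gamma N^{-\gamma}$.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

\subsection{Locked Ensembles and Optimality}

We construct ensembles for which the hypothesis-testing bound of one copy is nontrivial, although $m$ independent copies reveal almost nothing to any measurement.

Let $q=2^k$, and let $\Tr\colon\FF_q\to\FF_2$ be the field trace. Take $X=\FF_q^2\setminus\{0\}$ with counting measure and uniform prior, and put
\[
 n=\abs X=q^2-1,\qquad\theta=(q-1)^{-1/2}.
\]
For $c\in\FF_q\setminus\{0\}$ and $x=(x_1,x_2)\in X$, let $P^c_x$ be a Hermitian unitary on $\mathbb C^q$ that is proportional to the Pauli operator
\[
 \lvert z\rangle\mapsto(-1)^{\Tr(cx_2z)}\lvert z+x_1\rangle\qquad(z\in\FF_q).
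\]
It has trace zero, and
\[
 P^c_xP^c_{x'}=(-1)^{\Tr(c(x_1x_2'+x_2x_1'))}P^c_{x'}P^c_x .
\]
The next lemma is an instance of the Lov\'asz-number bound of \cite{HO,GHG}. We include the short argument.

\begin{lem}
\label{lem:pauli}
Let $Q_x=P^{c_1}_x\otimes\dots\otimes P^{c_s}_x$, where $c_1+\dots+c_s\neq0$. Then $\mathbb E_x\abs{\tr\xi Q_x}\leq\theta$ for every state $\xi$.
\end{lem}
\begin{IEEEproof}
Define signs by $Q_xQ_{x'}=\Sigma_{xx'}Q_{x'}Q_x$. Since $\sum_lc_l\neq0$, the matrix $\Sigma$ is a principal submatrix of a Hadamard matrix of order $q^2$. Hence $\norm\Sigma_\infty\leq q$.

Put $a_x=\tr\xi Q_x$ and $t=\sum_xa_x^2$. The matrix
\[
 A_{xx'}=a_xa_{x'}\operatorname{Re}\tr\xi Q_xQ_{x'}
\]
is positive semidefinite, has trace $t$, and vanishes where $\Sigma_{xx'}=-1$. Therefore
\[
 t^2\leq\tr\xi\Bigl(\sum_xa_xQ_x\Bigr)^2=\sum_{x,x'}A_{xx'}=\tr\Sigma A\leq qt .
\]
It follows that $\mathbb E_x\abs{a_x}\leq\sqrt{q/n}\leq\theta$.
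\end{IEEEproof}

Fix $1\leq r\leq k$ and $0<\varepsilon\leq1$. One copy of the probe holds a classical tuple $(c_1,\dots,c_r)$, drawn uniformly among those that are linearly independent over $\FF_2$, together with the quantum state
\[
 \bigotimes_{l=1}^r\frac{\id+\varepsilon P^{c_l}_x}q .
\]
We call the resulting state $\omega^x$, and we let $\rho^x=(\omega^x)^{\otimes m}$. Let $E^x$ be the test that reads the tuple and then applies the projector $\bigotimes_l(\id+P^{c_l}_x)/2$. Expanding this product and using Lemma~\ref{lem:pauli}, we find
\begin{equation}
\label{eq:example tests}
 \tr E^x\omega^x=\Bigl(\frac{1+\varepsilon}2\Bigr)^r,\qquad
 \norm{\mathbb E_xE^x}_\infty\leq2^{-r}+\theta .
\end{equation}

Let $\tau$ be the state of the $m$ copies with $\varepsilon$ replaced by zero. It does not depend on $x$. We claim that every POVM $(M_y)$ on the $m$ copies satisfies
\begin{equation}
\label{eq:locked}
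 \frac12\,\mathbb E_x\sum_y\abs{\tr M_y(\rho^x-\tau)}\leq2^{mr}\theta .
\end{equation}
To see this, condition on the $mr$ classical field elements and expand $\rho^x-\tau$. There is one term $\varepsilon^{\abs J}Q^J_x/q^{mr}$ for each nonempty subset $J$ of the $mr$ registers. If the field elements in $J$ have nonzero sum, apply Lemma~\ref{lem:pauli} to the normalized conditional POVM elements. This shows that the term contributes at most $\theta$ to $\mathbb E_x\sum_y\abs{\cdots}$. Otherwise it contributes at most $1$.

The second case has probability at most $1/(q-1)\leq\theta$. Indeed, in any copy that $J$ meets, the partial sum is uniform on $\FF_q\setminus\{0\}$ and independent of the other copies. Each $J$ thus contributes at most $2\theta$ on average, which proves \eqref{eq:locked}.

\begin{prp}[Optimality]
\label{prp:optimal}
For every $m\geq1$, the following hold for ensembles of $m$ independent, identical copies on a finite parameter set.
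\begin{enumerate}
\item For all $\varepsilon\in(0,1]$ and $\eta>0$ there is such an ensemble with $\chi\leq m\varepsilon^2$ for which the left-hand side of \eqref{eq:simulation} is at least $m\varepsilon^2/4-\eta$, for every classical simulation.
\item For every integer $r\geq1$ there are such an ensemble and a number $W$ with $W_1(B_i)\leq W$ and $1+W/v\leq2^{20mr}$, for which $\ps\geq1/2$ forces $V_{\max}\geq2^rW/5$.
\end{enumerate}
\end{prp}
\begin{IEEEproof}
1) Take $r=1$. Then
\[
 \chi\leq\mathbb E_xD(\rho^x\Vert\tau)\leq m\log(1+\varepsilon^2)\leq m\varepsilon^2 .
\]
By \eqref{eq:example tests} and \eqref{eq:locked}, every classical simulation obeys
\[
 \mathbb E_x\tr E^x\M_i(\rho^x)\leq\tfrac12+(1+2^m)\theta,
\]
whereas $\tr E^x\omega^x=(1+\varepsilon)/2$. By \eqref{eq:bures}, the mean of $\Delta(\omega^x,\M_i(\rho^x))$ is at least $\varepsilon/2-(1+2^m)\theta$. The claim follows from Jensen's inequality when $k$ is large enough.

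2) Take $\varepsilon=1$ and $k=2mr+8$, so that $2^{mr}\theta<1/10$. By \eqref{eq:example tests}, we have $W_1(B_i)\leq W:=2^{1-r}n$. Since $v\geq1$,
\[
 1+W/v\leq1+n=2^{4mr+16}\leq2^{20mr}.
\]
By \eqref{eq:locked}, every estimator has $\ps\leq V_{\max}/n+1/10$. Hence $\ps\geq1/2$ requires $V_{\max}\geq2n/5=2^rW/5$.
\end{IEEEproof}

In the second example every estimator with $\ps\geq1/2$ has
\begin{equation}
\label{eq:tradeoff}
 V_{\max}\geq\tfrac15\,W\,(1+W/v)^{1/(20m)} .
\end{equation}
Fixing a large $r$ and letting $m$ grow shows that $o(\log(1+W/v))$ parts cannot suffice in Theorem~\ref{thm:main}. This remains true if the volume may grow by any fixed factor and the success probability may drop from $1$ to $1/2$.

\subsection{Cloning and Quantum Darwinism}

By the minimax theorem, the measurement in Theorem~\ref{thm:simulation} can be made independent of the ensemble.

\begin{cor}
\label{cor:channel}
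Let $\Lambda\colon A\to B_1\cdots B_m$ be a channel with marginals $\Lambda_i$, and let $\chi(\Lambda)\leq\log\dim A$ be the largest Holevo information of an output ensemble. There are measure-and-prepare channels $\M_i\colon A\to B_i$, based on a common POVM, such that every state $\xi$ of $A$ satisfies
\[
 \sum_{i=1}^m\Delta\bigl(\Lambda_i(\xi),\M_i(\xi)\bigr)^2\leq25\chi(\Lambda).
\]
If all the $\Lambda_i$ are equal, one measure-and-prepare channel $\M$ satisfies
\[
 F\bigl(\Lambda_1(\xi),\M(\xi)\bigr)\geq1-\frac{25\log\dim A}{2m}\quad\text{for all }\xi .
\]
\end{cor}
\begin{IEEEproof}
For each finitely supported distribution of inputs, apply Theorem~\ref{thm:simulation} to the output ensemble and compose the simulation with $\Lambda$. This gives the first inequality on average. The average is affine in the distribution, and it is continuous and convex in $(\M_i)$, which ranges over a compact convex set. The minimax theorem \cite{Fan} yields one tuple that works for all inputs. For the second claim, put $\M=\frac1m\sum_i\M_i$ and use the convexity of $\Delta^2$.
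\end{IEEEproof}

The individual outputs of any symmetric cloning machine can therefore be reproduced by measurement, to fixed accuracy, once their number is of order $\log\dim A$. The bounds of \cite{CD,BPH,QR} need a number that is polynomial in a dimension. The statements are of a different kind, however. The results of \cite{BPH,QR} allow the input to be entangled with a reference, and their exceptional outputs do not depend on the input. Ours may depend on it, and a quantum reference cannot be allowed. Indeed, the channel whose Choi state is the antisymmetric state on $\mathbb C^d\otimes\mathbb C^d$ is the marginal of a symmetric channel with $d-1$ outputs, while this state has trace distance at least $1/2$ from every separable state (cf.\ \cite{CKMR,BCY}).

\subsection{Macroscopic Observables}

Theorem~\ref{thm:simulation} also shows that exponentially many particle averages can be estimated by a single measurement with small bias, in any dimension and on every state.

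\begin{cor}
\label{cor:macro}
Let $E_1,\dots,E_J$ be operators between $0$ and $\id$ on $\mathcal H$, and let $\bar E_j=\frac1m\sum_{i=1}^mE_j^{(i)}$ be their averages on $\mathcal H^{\otimes m}$. There are a POVM $(M_y)$ on $\mathcal H^{\otimes m}$ and states $\sigma_y$ on $\mathcal H$ such that, for all $j$,
\[
 \Bigl\lVert\bar E_j-\sum_y\tr(E_j\sigma_y)\,M_y\Bigr\rVert_\infty\leq5\sqrt{\frac{\log2J}m}.
\]
\end{cor}
\begin{IEEEproof}
Add the operators $\id-E_j$ to the list. For a measure-and-prepare channel $\M$, the largest of the norms in question is the maximum of
\[
 \sum_{j=1}^{2J}p^j\tr E_j\Bigl(\frac1m\sum_i\rho^j_i-\M(\rho^j)\Bigr)
\]
over all ensembles $\{p^j,\rho^j\}$ on $\mathcal H^{\otimes m}$. This expression is affine in $(p^j\rho^j)_j$ and in $\M$. By the minimax theorem we may therefore choose $\M$ after the ensemble. Take $\M=\frac1m\sum_i\M_i$ from Theorem~\ref{thm:simulation}. By \eqref{eq:bures} and the Cauchy--Schwarz inequality, the expression is at most $5\sqrt{\chi/m}$. Finally, $\chi\leq\log2J$.
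\end{IEEEproof}

For inputs of the form $\omega^{\otimes m}$, a bias of this order was obtained in \cite{JHL}. The operator-norm statement extends it to all entangled inputs.

\section{Conclusion}

The hypothesis-testing bound ignores the incompatibility of quantum measurements. We have shown that a redundancy of order $\log(1+W/v)$ is enough to overcome this incompatibility, for arbitrary finite-dimensional probes, and that this order is necessary in general. The underlying fact is that the Holevo information of a probe limits the total error with which its parts can be reproduced from a single classical record.

Our measurement is obtained by a limiting procedure, and we have not addressed its efficient implementation. Two further questions seem natural. The first is whether \eqref{eq:tradeoff} describes the true trade-off when $m$ is large but much smaller than $\log(W/v)$, that is, whether volume $W(1+W/v)^{O(1/m)}$ can then always be attained. The second is whether the Holevo information in Theorem~\ref{thm:simulation} can be replaced, for sufficiently many parts, by its excess over the average information of a single part. The dilution argument achieves a similar saving for region estimation. In general, such an inequality would show that a plateau in the mutual information implies classicality, with no dependence on the height of the plateau.

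\appendix[Tomography on Arbitrary States]

The following dimension-dependent fact is known (cf.\ \cite{CD}). We give a proof in the form used above.

\begin{lem}
\label{lem:tomography}
For every $d$ there is a constant $c_d$ with the following property. For every $n$ there is a measure-and-prepare channel $\mathcal T$ from $(\mathbb C^d)^{\otimes n}$ to $\mathbb C^d$ such that
\[
 \Bigl\lVert\mathcal T(\xi)-\frac1n\sum_{j=1}^n\xi_j\Bigr\rVert_2\leq\frac{c_d}{\sqrt n}
\]
for all states $\xi$, where $\xi_j$ is the $j$-th marginal.
\end{lem}
\begin{IEEEproof}
Fix a finite informationally complete POVM $(G_z)$ on $\mathbb C^d$ and Hermitian operators $H_z$ with $\sum_z\tr(G_z\tau)H_z=\tau$ for all $\tau$. Put $c_d=\max_z\norm{H_z}_2$. Measure every system with $(G_z)$, form $\hat H=\frac1n\sum_jH_{z_j}$, and prepare the state $\hat\sigma$ that is nearest to $\hat H$ in Hilbert--Schmidt norm. This defines $\mathcal T$, and $\mathbb E\hat H=\frac1n\sum_j\xi_j$.

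Let $\tau_j$ be the state of the $j$-th system conditioned on $z_1,\dots,z_{j-1}$. It equals the conditional expectation of $H_{z_j}$. The differences $H_{z_j}-\tau_j$ are thus orthogonal martingale increments, and
\[
 \mathbb E\,\Bigl\lVert\hat H-\frac1n\sum_j\tau_j\Bigr\rVert_2^2\leq\frac{c_d^2}n .
\]
Since $\frac1n\sum_j\tau_j$ is a state, $\hat\sigma$ is at least as close to $\hat H$. Hence $\norm{\mathbb E\hat\sigma-\mathbb E\hat H}_2\leq\mathbb E\norm{\hat\sigma-\hat H}_2\leq c_d/\sqrt n$.
\end{IEEEproof}

\end{document}
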